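# A sharp conditioning threshold for Broyden's method with a nonmonotone residual line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Krejić and Martínez globalized quasi-Newton methods by combining Jacobian restarts with a nonmonotone line search. We determine, up to the endpoint, how well conditioned a system must be for Broyden's method to do without the restarts. Let $\gamma$ be the sufficient decrease constant, let $q_*=\sqrt{(1-\gamma)/2}$, and use the Euclidean norm. If the Jacobian satisfies $\|J(x)-I\|\le q<q_*$ everywhere, every infinite run with asymptotically exact linear solves converges to the solution. For every $q\in(q_*,1)$ and every $n\ge4$, some admissible run fails on the gradient of a strongly convex function with Lipschitz Hessian that satisfies $\|J(x)-I\|\le q$. This run starts from the true Jacobian, solves its linear systems exactly, and may include any prescribed finite set of restarts. The critical condition number tends to $3+2\sqrt2$ as $\gamma\to0$.

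**Key words:** Nonlinear systems, Broyden's method, nonmonotone line search, restarts, counterexamples.

**AMS classification:** 65H10, 90C53.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with Jacobian $J$. A quasi-Newton method for $F(x)=0$ moves along an exact or approximate solution $d_k$ of $B_kd=-F(x_k)$. Broyden's method [2] takes

$$B_{k+1}=U\big(B_k,\,x_{k+1}-x_k,\,F(x_{k+1})-F(x_k)\big),\qquad U(B,s,y)=B+\frac{(y-Bs)s^T}{\|s\|^2}.\tag{1}$$

Vector norms are Euclidean throughout, and unmarked matrix norms are spectral.

The residual may increase along $d_k$, so an ordinary line search is not available. Moré and Trangenstein [10] proved global convergence of a slightly modified method on linear systems. Griewank [6] and Li and Fukushima [7] designed derivative-free searches for nonlinear systems. The search in [7] asks for a decrease proportional to the squared step length, up to a summable tolerance. It gives global convergence when the relevant level set is bounded and $J$ is Lipschitz and nonsingular.

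Birgin, Krejić and Martínez [1] preferred, because of its scaling, the test

$$\|F(x_k+\alpha d_k)\|\le(1-\gamma\alpha)\|F(x_k)\|+\eta_k,\tag{2}$$

where $\gamma=\sigma(1-\theta)$ in their notation. Their Theorem 1 gives global convergence when $J^{-1}$ is bounded and $B_k$ is reset to $J(x_k)$ infinitely often. Related tests are used without restarts by Morini, Porcelli and Toint [11], whose convergence analysis relies on a uniform bound for $B_k^{-1}$.

We ask how far the restart hypothesis of [1] can be dropped for Broyden's method. We measure conditioning by

$$\|J(x)-I\|\le q<1\quad\text{for all }x.\tag{3}$$

Every smooth, Lipschitz, strongly monotone map satisfies (3) after multiplication by a scalar. For the gradient of a strongly convex function with condition number $\kappa$, one can take $q=(\kappa-1)/(\kappa+1)$. We show that in dimension at least four the dividing values are

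$$q_*=\sqrt{\frac{1-\gamma}2},\qquad \kappa_*=\frac{\sqrt2+\sqrt{1-\gamma}}{\sqrt2-\sqrt{1-\gamma}}<3+2\sqrt2.$$

Below the threshold no restart is needed, in any dimension. Above it, no finite set of restarts guarantees convergence. In particular, the method can fail on a strongly convex problem of condition number 6, whatever the parameters. Our examples satisfy the hypotheses of [7], so the choice of decrease term changes the convergence theory.

The convergence proof combines the classical Frobenius norm identity for (1) [3, 10] with the trace, in the spirit of the matrix potential of Byrd and Nocedal [4]. For the example we prescribe a limiting orbit and then interpolate, as Powell [12], Dai [5] and Mascarenhas [9] did for minimization methods on nonconvex functions. We also use corrections with disjoint supports, as in the recent counterexample for the DFP method [8]. Those examples concern other updates and searches on the objective function. We know of no earlier sharp conditioning threshold for (1)–(2).

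Section 2 states the algorithm and proves convergence below the threshold. Section 3 constructs a periodic limiting orbit above it. Section 4 turns that orbit into a run of the algorithm, and Section 5 lists what remains open.

## 2 Algorithm and convergence below the threshold

Fix $\gamma\in(0,1)$, $0<\tau_{min}<\tau_{max}<1$, a summable sequence $\eta_k>0$, numbers $\theta_k\in[0,1)$, and a set $K$ of restart indices. Let $x_0$ and $B_0$ be given.

**Algorithm 1.**

*Step 1.* Stop if $F(x_k)=0$. If $k\in K$, replace $B_k$ by $J(x_k)$. Find $d_k$ with $\|B_kd_k+F(x_k)\|\le\theta_k\|F(x_k)\|$.

*Step 2.* Starting from $\alpha=1$, multiply $\alpha$ by factors in $[\tau_{min},\tau_{max}]$ until (2) holds. Call the result $\alpha_k$.

*Step 3.* Set $x_{k+1}=x_k+\alpha_kd_k$ and compute $B_{k+1}$ by (1).

A *run* is a sequence obtained with any admissible choices.

**Lemma 1.** *Let $\|u\|=1$, $h=Bu$, $B_+=U(B,u,g)$ and $a=1-\bar q^{\,2}$. Define $V(B)=(2a-\frac12)\|B\|_F^2-2a\operatorname{tr}B$. Then*

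$$V(B_+)-V(B)=g^Th-(1-2\bar q^{\,2})\|h\|^2-\tfrac12\|g+h-2au\|^2-2a\big(\bar q^{\,2}-\|g-u\|^2\big).$$

*Proof.* We have $\|B_+\|_F^2-\|B\|_F^2=\|g\|^2-\|h\|^2$ and $\operatorname{tr}(B_+-B)=(g-h)^Tu$. Expanding the right-hand side gives $(2a-\frac12)(\|g\|^2-\|h\|^2)-2a(g-h)^Tu$. □

**Theorem 1.** *Assume that $F\in C^1$ satisfies (3) with $q<q_*$, that $K$ is finite or empty, and that $\theta_k\to0$. Then every infinite run of Algorithm 1 converges to the unique zero of $F$, for any $x_0$ and $B_0$.*

*Proof.* Since $x-F(x)$ is a contraction, $F$ has a unique zero $x_*$, and $\|F(x)\|\ge(1-q)\|x-x_*\|$. By (2), the sequence $\|F(x_k)\|$ converges, so the iterates are bounded. Suppose that the limit is positive. Summing (2) then gives $\sum\alpha_k<\infty$. Put

$$u_k=\frac{d_k}{\|d_k\|},\quad h_k=B_ku_k,\quad \hat h_k=-\frac{F(x_k)}{\|d_k\|},\quad g_k(\alpha)=\int_0^1J(x_k+t\alpha d_k)u_k\,dt,$$

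and $g_k=g_k(\alpha_k)$. Then $\|g_k-u_k\|\le q$, and $B_{k+1}=U(B_k,u_k,g_k)$ for large $k$.

For large $k$, some trial value $\alpha_k'\le\alpha_k/\tau_{min}$ was rejected. Squaring the violated test and dividing by $2\alpha_k'\|d_k\|^2$, we obtain

$$g_k(\alpha_k')^T\hat h_k\le\gamma\|\hat h_k\|^2+2\alpha_k'.$$

On a subsequence where $d_k$ is bounded, $g_k(\alpha_k')-g_k\to0$ by continuity of $J$. On a subsequence where $\|d_k\|\to\infty$, we have $\hat h_k\to0$. Also, $\|h_k-\hat h_k\|\le\theta_k\|\hat h_k\|$. Hence

$$g_k^Th_k\le\gamma\|h_k\|^2+o(1+\|h_k\|^2).$$

Take $\bar q\in(q,q_*)$, so that $1-2\bar q^{\,2}>\gamma$. By Lemma 1,

$$V(B_{k+1})\le V(B_k)-a(\bar q^{\,2}-q^2)$$

for all large $k$. This is impossible, because $V$ is bounded below. □

**Remark.** The estimates are nearly tight when $g$ and $h$ are mirror images about $u$, at angle $\phi$ from it and of length $\cos\phi$, where $\sin\phi\approx q_*$. Our example spends most of its iterations in this configuration, taking very short steps. Occasionally its matrix becomes almost singular and it jumps to another point with almost the same residual.

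## 3 Periodic orbits above the threshold

Fix $q\in(q_*,1)$. Choose $\phi\in(0,\pi/4)$ such that $q_0=\sin\phi$ lies in $(q_*,q)$, and put $c=\cos\phi$. Then

$$0<(c-q_0)/c<c^2-q_0^2<\gamma.\tag{4}$$

We first describe the limiting orbit. Consider *stations* $(X_i,Y_i,J_i)$, indexed cyclically by $i=1,\dots,m$. The $X_i\in\mathbb R^4$ are distinct, the $Y_i\in\mathbb R^4$ have the same positive norm, and the $J_i$ are symmetric. They represent a point, a residual and a Jacobian. Put $S_i=X_{i+1}-X_i$ and fix integers $N_i\ge1$.

Starting from a matrix $B=\bar B$ with $\bar BS_m=0$, perform for $i=1,\dots,m$:

- one *jump*: $B\leftarrow U(B,S_{i-1},Y_i-Y_{i-1})$;
- $N_i$ *null steps*: $d=-B^{-1}Y_i$, followed by $B\leftarrow U(B,d,J_id)$.

Let $B_i'$ be the matrix on leaving station $i$. The data form a *cycle* if all these inverses exist and

$$B_i'S_i=0\quad(1\le i<m),\qquad B_m'=\bar B.\tag{5}$$

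The cycle is *regular* if the derivative of equations (5) is surjective on the variations satisfying

$$\dot J_i=\dot J_i^T,\qquad \dot Y_i=J_i\dot X_i,\qquad Y_i^T\dot Y_i=0,\qquad \dot X_1=\dot X_m=0.\tag{6}$$

Our stations will lie near a plane, on which we define the following map. Put $\Sigma=\operatorname{diag}(1,-1)$ and $f_\pm=(c,\pm q_0)$. Let $R$ be the reflection that exchanges $e_1$ and $-f_+$. Let $W$ be the sector of polar angles between $\phi/2$ and $\phi/2+\pi/2$. Then $R$ acts as $-1$ on the right edge of $W$ and as $+1$ on its left edge.

In the upper half-plane, define $\Phi(\xi)$ to be $(1-q_0)\xi$ to the right of $W$, $(I+q_0R)\xi$ in $W$, and $(1+q_0)\xi$ to the left of $W$. Extend it by $\Phi(\Sigma\xi)=\Sigma\Phi(\xi)$. This is a continuous, piecewise linear gradient.

Crossing $W$ leftwards at height $y$, the second component of $\Phi$ increases from $(1-q_0)y$ to $(1+q_0)y$ at rate $q_0^2$. Since $(1+q_0/c)(1-q_0)<1$, we can choose $y$ so that this interval contains $[q_0,q_0+q_0^2/c]$ in its interior. Let $P_+$ be the point at that height where the second component is $q_0$, and put $P_-=\Sigma P_+$. The segment $[P_+,P_+-e_1/c]$ then lies inside $W$.

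Add a constant multiple of $e_1$ to $\Phi$ so that $\Phi(P_\pm)=f_\pm$, and convolve with a radial mollifier of small support. The result, still called $\Phi$, is a smooth gradient with bounded second derivatives and $\|\Phi'-I\|\le q_0$. Moreover,

$$\Phi'f_\pm=(c-q_0,\pm q_0)\ \text{ near }[P_\pm,P_\pm-e_1/c],\qquad \|\Phi(P_\pm\pm te_2)\|\ge1+q_0t\quad(t\ge0).\tag{7}$$

Let $\Gamma_\pm$ be short arcs of $\{\|\Phi\|=1\}$ through $P_\pm$. By (7), their tangents are neither horizontal nor vertical.

The next lemma selects eight stations at which many null steps will be taken. We write $\wedge$ for the planar determinant.

**Lemma 2.** *There are distinct points $\xi_1,\dots,\xi_8$, alternately on $\Gamma_+$ and $\Gamma_-$, unit vectors $u_i$, numbers $\beta_i,w_i>0$, and nonzero vectors $\tilde f_i\in\mathbb R^2$ with the following properties. Each $(\xi_i,u_i,\beta_i)$ is as close as desired to $(P_\pm,e_1,c)$, and $u_i^T(P_\mp-\xi_i)\ne0$. With $h_i=\beta_i\Phi(\xi_i)$ and $\omega_i=g_i-h_i$, the map $\mathcal M(g_1,\dots,g_8)\in\mathbb R^{14}$ with components*

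$$\sum w_i\omega_iu_i^T,\qquad \sum w_i(u_i^T\xi_i)\omega_i,\qquad \sum w_i\beta_i\tilde f_i\omega_i^T,$$

$$\sum w_i(g_ig_i^T-h_ih_i^T),\qquad \sum_{l<i}w_lw_i(u_l^Tu_i)\,\omega_l\wedge\omega_i$$

*vanishes at $g_i=\Sigma h_i$ and has a surjective derivative there. The fourth component is regarded as a symmetric matrix.*

*Proof.* Let $v=(-1,1,-1,1,-2,2,-2,2)$. For a small $\vartheta>0$, take $u_i=(\cos\vartheta,\pm\sin\vartheta)$ with signs $(+,+,-,-,+,+,-,-)$. The numbers $\nu_i=\sum_l\operatorname{sgn}(i-l)v_lu_l^Tu_i$ form the vector $-(1,1,1,1,2,2,2,2)$. Thus $(u_{i,1})$, $(u_{i,2})$ and $(\nu_i)$ are independent elements of the hyperplane $v^\perp\subset\mathbb R^8$.

By moving $\xi_i$ and $\beta_i$, we can give each of $(u_i^T\xi_i)$ and $(h_{i,1})$ any value near a constant vector, and constant vectors belong to $v^\perp$. Choose these two sequences, and the two components of $(\beta_i\tilde f_i)$, to complete a basis of $v^\perp$. A generic choice also gives the required distinctness and nonvanishing.

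Put $w_i=-v_i/(2h_{i,2})>0$. At $g_i=\Sigma h_i$ we have $w_i\omega_i=v_ie_2$, and the orthogonality relations give $\mathcal M=0$.

A linear functional annihilating the range of the derivative yields

$$M_1u_i+(u_i^T\xi_i)z+M_2\beta_i\tilde f_i+M_3g_i+t\nu_ie_1=0\qquad(i=1,\dots,8).$$

Here $g_{i,1}=h_{i,1}$, while $g_{i,2}$ has the sign of $v_i$, so $(g_{i,2})\notin v^\perp$. The eight scalar sequences in this equation are therefore independent, and all coefficients vanish. □

Two further equations, on a smaller scale, will determine the directions. To arrange them we need auxiliary stations.

Put $L=\|P_+-P_-\|$, and call $d\in\mathbb R^2$ *short* if $0<\|d\|<\frac12\min(\gamma,L)$. A *chain* is a cyclic sequence of points $\xi_i$, alternately on the two arcs, with chords $\ell_i=\xi_{i+1}-\xi_i$. It carries short vectors $d_i$ with $d_i^T\ell_i\ne0$, vectors $\tilde f_i$, and nonsingular $2\times2$ matrices $C_i$ such that

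$$C_id_i=-\tilde f_i,\qquad C_i'=C_i\Big(I-\frac{\ell_id_i^T}{d_i^T\ell_i}\Big),\qquad C_{i+1}=U(C_i',\ell_i,\tilde f_{i+1}-\tilde f_i).\tag{8}$$

**Lemma 3.** *After possibly reflecting all the $\tilde f_i$, the data of Lemma 2 can be included, in order and with $d_i\parallel u_i$, in a chain of $m$ distinct points such that:*

*(a) $\det C_1>0$.*

*(b) Run (8) once around the chain, keeping the points and $C_1$ fixed and solving for the $d_i$. Regard the final matrix $C_m'$ as a function of the values $\tilde f_i$. There are two auxiliary indices $i\notin\{1,m\}$, with $d_i$ not tangent to the arc, and vectors $p_i$ such that the two variations $\dot{\tilde f}_i=p_i$ produce a basis of $\{\dot C:\dot C\ell_m=0\}$.*

*Proof.* Equations (8) give

$$C_{i+1}\Big(I+\frac{d_{i+1}\ell_i^T}{\|\ell_i\|^2}\Big)=C_i'-\frac{\tilde f_i\ell_i^T}{\|\ell_i\|^2}=C_i\Big(I-\frac{\ell_id_i^T}{d_i^T\ell_i}+\frac{d_i\ell_i^T}{\|\ell_i\|^2}\Big).$$

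The first bracket is invertible because $d_{i+1}$ is short. The last has determinant $\|d_i\|^2/d_i^T\ell_i$. So $C_{i+1}$ is $C_i$ times an invertible matrix that depends only on the points and the short vectors. If $\ell_i$ is vertical, the same identity shows that $\tilde f_i$ and $\rho_i=LC_i'e_1$ form a basis.

For now, allow repeated points. Call $i$ a *bounce* if $\xi_i$ and both its neighbors are among $P_\pm$. At a bounce, write $d_i=\frac{\lambda}{1-\lambda}(\ell_{i-1}+\mu Le_1)$. Then (8) becomes

$$\tilde f_i=\lambda(\tilde f_{i-1}-\mu\rho_{i-1}),\qquad \rho_i=\rho_{i-1}-\mu(\tilde f_i-\tilde f_{i-1}).\tag{9}$$

The matrix of this change of basis is

$$T(\lambda,\mu)=I+vw^T,\qquad v=(-1,\mu),\quad w=(1-\lambda,\lambda\mu).$$

It satisfies $\det T=\lambda(1+\mu^2)$ and $\partial_\lambda T=vv^T$.

For large $\mu$ and $\lambda=-1/(1+\mu^2)$, the vector $d_i$ is short and nearly horizontal, $Tv=-v$, and $T^2=I$. The derivatives of $T^2$ with respect to the values of $\lambda$ in its two factors span the same space as $vv^T$ and $vw^T$. The matrix $vw^T$ is not symmetric, and three different values of $\mu$ give matrices $vv^T$ that span the symmetric matrices.

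We thus obtain a *block* of six bounces whose product is $I$ and has a surjective derivative. The semigroup of even products of bounce matrices therefore contains a neighborhood of $I$, and hence every matrix of positive determinant. It also contains a matrix of negative determinant, so it is all of $GL(2,\mathbb R)$.

At each of the eight given points, choose a short $d_i\parallel u_i$ and a nonsingular $C_i$ with $C_id_i=-\tilde f_i$. Between consecutive given points, insert an alternating sequence of points $P_\pm$. Use vertical short vectors at its first and last points, so that an even number of bounces remains to be chosen. Choose these bounces to connect the prescribed matrices, and include a block in each sequence. This gives a chain.

We can also require one sequence to contain a block followed by two bounces with $\mu=0$ and the same small $\lambda\ne0$. Label the second of these bounces $m$. Varying the block changes $(\tilde f_m,\rho_m)$ arbitrarily. Hence variations of $\tilde f_{m-7},\dots,\tilde f_{m-1}$, with $\tilde f_m$ fixed, produce every $\dot\rho_m$.

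By (9), varying only $\tilde f_{m-1}$ produces multiples of $\tilde f_{m-2}$. The choice $\dot{\tilde f}_{m-1}=\rho_{m-2}$ gives $\dot\mu_{m-1}=-1/\lambda$, $\dot\mu_m=1$, and

$$\dot\rho_m=(\lambda-1)(\lambda^{-1}-\lambda)\tilde f_{m-2}\ne0.$$

Some index in the block must supply an independent direction. The two vectors $d_i$ involved are vertical and nearly horizontal, respectively. This proves (b).

Now move the auxiliary points slightly along the arcs to make all points distinct. By the implicit function theorem, the blocks can be adjusted to preserve the connections, and (b) is an open condition. Finally, multiply all $C_i$, $\tilde f_i$ and $p_i$ by $\Sigma$ if necessary to obtain (a). The conclusions of Lemma 2 are unaffected. □

We call the eight original stations the *main* stations and use the indexing of the chain from now on.

**Lemma 4.** *There are integers $N_i$ and symmetric matrices $A_i$ with $\|A_i-I\|<q$ such that, for all small $\varepsilon>0$, a regular cycle with $\|Y_i\|=1$ exists and*

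$$(X_i,Y_i,J_i)\to\big((\xi_i,0),\,(\Phi(\xi_i),0),\,\operatorname{diag}(A_i,I)\big)\quad\text{as }\varepsilon\to0.$$

*At auxiliary stations, $N_i=1$ and $A_i=\Phi'(\xi_i)$. At main stations, $A_iu_i$ is as close as desired to $\Sigma h_i$. The first null direction at station $i$ tends to $(d_i,0)$, and the others tend to $(-u_i/\beta_i,0)$. The matrix after the first jump has positive determinant.*

*Proof.* We look for data of the form

$$X_i=(\xi_i,\varepsilon^3\zeta_i),\qquad Y_i=(f_i,\varepsilon^2\tilde f_i),\qquad J_i=\begin{pmatrix}A_i&D_i^T\\D_i&I\end{pmatrix},\qquad D_i=\varepsilon^2a_iu_i^T+\varepsilon p_i(u_i^\perp)^T,$$

where $u_i,u_i^\perp$ is an orthonormal frame. Write the current matrix as

$$B=\begin{pmatrix}b&\varepsilon^{-3}I+\varepsilon^3G\\ \varepsilon^2C&\varepsilon^5H\end{pmatrix}.$$

Start with $b=G=H=0$, $C=C_m'$ and $\zeta_1=0$. We treat $\zeta_m=0$ as an equation, using the value $0$ in the first jump. Each null step has its own unknowns $(\beta,t,z)$, subject to $Bd=-Y_i$, where

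$$d=-\beta^{-1}(u_i+\varepsilon tu_i^\perp,\ \varepsilon^3z).$$

After removing the displayed powers of $\varepsilon$, all updates and equations are smooth at $\varepsilon=0$. There, an update with unit planar direction $u$ adds

$$(g-h)u^T,\qquad (g-h)z^T,\qquad (\tilde g-\tilde h)u^T,\qquad (\tilde g-\tilde h)z^T\tag{10}$$

to $b,G,C,H$, respectively, where $h=bu+z$ and $\tilde h=Cu$. In a null step, $u=u_i$, $g=A_iu_i$ and $\tilde g=a_i+tp_i$. In a jump, $(u,z,g,\tilde g)$ is the increment of $(\xi,\zeta,f,\tilde f)$ divided by the planar chord length.

The equations at $\varepsilon=0$ fall into three groups:

- (I) $\tilde h=\beta\tilde f_i$ at each null step, $C\ell_i=0$ on leaving each station $i<m$, and $C=C_m'$ at the end.
- (II) $h=\beta f_i$ at each null step, and $b\ell_i+\zeta_{i+1}-\zeta_i=0$ on leaving each station $i<m$.
- (III) $\zeta_m=0$, and $b=G=H=0$ at the end.

Fix the points $\xi_i$ and the values $f_i=\Phi(\xi_i)$. Allow the $\tilde f_i$ to vary only in the two directions of Lemma 3(b). We find a solution at which the derivative is surjective. The system is block triangular, so the groups can be treated in order.

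*Group (I).* At an auxiliary station, take $u_i\parallel d_i$, $a_i=C_i'u_i$ and $t=0$. Take $p_i$ from Lemma 3(b), or zero if it is not specified there.

At a main station, with any $N_i\ge2$, take $a_i=\beta_i\tilde f_i$ and $p_i=C_i'u_i-a_i$. Set $t=1$ in the last null step and $t=0$ in the others. At every station the first $\beta$ is defined by $d_i=-u_i/\beta$, and any later ones equal $\beta_i$. By (8), this solves (I).

At each null step, $C$ is nonsingular, since $Cu_i=\beta\tilde f_i$ and $Cu_i^\perp=C_iu_i^\perp$. At a main station, $C_i'u_i$ is a nonzero multiple of $C_iu_i^\perp$, so $p_i$ and $\tilde f_i$ are independent.

The linearized equations, with arbitrary right-hand sides, can now be solved successively. For the first null step at a station, use its $\beta$ and the angle of $u_i$. For each later step, use its $\beta$ and the preceding $t$. For $C\ell_i$, use $p_i$ at a main station and $a_i$ at an auxiliary one. Varying $p_i$ does not disturb the earlier equations, because their values of $t$ vanish. The two remaining components of the final $C$ are controlled by Lemma 3(b).

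*Group (II).* These equations determine the vectors $z$ and $\zeta_2,\dots,\zeta_m$ successively, each with coefficient $I$.

*Group (III).* Number all updates by $k$, put $\omega_k=g_k-h_k$, and let $\xi(k)$ be the planar point after update $k$. At the end, $b=\sum\omega_ku_k^T$. Using $z_k=h_k-b_ku_k$ in (10) and summing by parts, we find

$$\zeta_m=\sum(u_k^T\xi(k))\omega_k-b\xi_m,\qquad H=\sum(\tilde g_kg_k^T-\tilde h_kh_k^T)-Cb^T,$$

$$G+G^T=\sum(g_kg_k^T-h_kh_k^T)-bb^T,$$

$$G_{12}-G_{21}=\sum\omega_k\wedge h_k+\sum_{l<k}(u_l^Tu_k)\,\omega_l\wedge\omega_k.$$

Since $b=0$ is one of the equations, we may delete the terms containing the final $b$. This changes neither the solutions nor surjectivity at a solution.

Take $N_i=\lceil Nw_i\rceil$ at the main stations, and use their eight vectors $g_i=A_iu_i$ as unknowns. All but a bounded number of updates are null steps at a main station with $h=h_i$ and $\tilde g=\tilde h=\beta_i\tilde f_i$. Divide the last equation by $N^2$ and the others by $N$. The resulting polynomial maps have degree at most two and converge coefficientwise to $\mathcal M$.

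By Lemma 2, for large $N$ they have a zero near $g_i=\Sigma h_i$ with surjective derivative. Fix such an $N$. Since $\|g_i-u_i\|$ is close to $q_0$, we can realize $A_iu_i=g_i$ with $\|A_i-I\|<q$, taking $A_i-I$ to be a multiple of a reflection.

*Passage to $\varepsilon>0$.* Put $f_i=(1-\varepsilon^4\|\tilde f_i\|^2)^{1/2}\Phi(\xi_i)$, so that $\|Y_i\|=1$. The implicit function theorem gives a solution for all small $\varepsilon$. Since $\varepsilon^2\det B\to\det C$, the required inverses exist and the determinant after the first jump is positive. We have a cycle.

It remains to impose (6). Consider any variation used above, with $\dot\zeta_1=\dot\zeta_m=0$. At the two stations where $\dot{\tilde f}_i=\varsigma p_i$, choose $\dot\xi_i$ tangent to the arc with $(u_i^\perp)^T\dot\xi_i=\varepsilon\varsigma$. This is possible because $d_i$ is not tangent. Elsewhere, choose $\dot\xi_i=0$.

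Then $Y_i^TJ_i\dot X_i=O(\varepsilon^4)$. A correction of $\dot\xi_i$ of that order makes this quantity zero, and none is needed at stations $1$ and $m$. Set $\dot Y_i=J_i\dot X_i$. The resulting variation satisfies (6) and, in the scaled variables, tends to the original one. Surjectivity therefore persists for small $\varepsilon$. Finally, the unknowns $(\beta,t,z)$ can be eliminated, because $d=-B^{-1}Y_i$ determines them. So the cycle is regular. □

## 4 Failure above the threshold

We use the standard logarithmic cutoff. Suppose that $|\psi(x)|\le M\|x\|^2$ and $\|\nabla\psi(x)\|\le M\|x\|$ on an annulus whose radii have ratio $e^T$, with $T\ge1$. A smooth function $\chi$ of $T^{-1}\log\|x\|$ can pass from $1$ to $0$ across the annulus with

$$\nabla^2(\chi\psi)=\chi\nabla^2\psi+O(M/T).\tag{11}$$

**Lemma 5.** *There are a regular cycle as in Lemma 4 and a smooth gradient $F_1$ on $\mathbb R^4$, with bounded second derivatives and $\sup\|F_1'-I\|<q$, such that:*

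*(a) There are smooth curves $X_i(r)$, for $r$ near $1$, with $\|F_1(X_i(r))\|=r$. These points, with the values and Jacobians of $F_1$, form a cycle with initial matrix $U(\bar B,S_m(r),0)$. At $r=1$ it is the given cycle.*

*(b) For every null direction $d$ at station $i$ and every $\alpha\in[0,1]$, we have $\gamma+Y_i^TF_1'(X_i+\alpha d)d>0$.*

*(c) $\|F_1(X_i+tS_i)\|>1$ for all $t\ge1/\tau_{max}$.*

*Proof.* Replace $\bar B$ by $U(\bar B,S_m,0)$ in the cycle equations. Near the given data, consider the variation $\dot Y_i=Y_i/\|Y_i\|$, $\dot X_i=J_i^{-1}\dot Y_i$, $\dot J_i=0$. By regularity, we can add a smooth correction satisfying (6) that makes the derivative of the equations vanish. Integrating the resulting vector field gives cycles with $\|Y_i(r)\|=r$ and $\dot Y_i=J_i\dot X_i$. In particular, $\dot X_i\ne0$.

Choose scalars $\pi_i(r)$ with $\dot\pi_i=Y_i^T\dot X_i$, and put

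$$Q_r(x)=\pi_i+Y_i^T(x-X_i)+\tfrac12(x-X_i)^TJ_i(x-X_i).$$

Then $\partial_rQ_r(x)=\frac12(x-X_i)^T\dot J_i(x-X_i)$. Take a smooth local function $r(x)$ with $r(X_i(r))=r$. By the chain rule, $Q_{r(x)}(x)$ has gradient $Y_i(r)$ and Hessian $J_i(r)$ at $X_i(r)$.

Start from a potential for $F_0(\xi,\zeta)=(\Phi(\xi),\zeta)$. Since $Y_i-F_0(X_i)\to0$, linear terms with cutoffs of fixed radius correct its gradients at the stations, with a Hessian change that tends to zero with $\varepsilon$. Match the constants $\pi_i(1)$, and use (11) to insert the local potentials in very small balls. Let $F_1$ be the resulting gradient. Its Jacobian is arbitrarily close to $F_0'$ outside these balls, and to a convex combination of $F_0'$ and $J_i$ inside the $i$th ball. This proves (a) and the bound on $F_1'$.

For directions close to short vectors, (b) follows from $\|F_1'\|<2$. Every other direction is close to $(-e_1/c,0)$. Along its segment, $Y_i^TF_0'd$ is close to $-(c-q_0)/c$, by (7). For a station $l$ on the same arc, $Y_i^TJ_ld$ is close to that number or to $-(c^2-q_0^2)$. So (b) follows from (4).

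Finally, (c) follows from (7), since $\|F_1(x)\|\to\infty$ uniformly in our choices and only a bounded range of $t$ needs checking. The choices are made in the following order: the arcs and the data of Lemma 2, the chain, $N$, $\varepsilon$, and the logarithmic cutoffs. □

Let $\hat B(r)$ be the matrix after the first jump of the cycle at level $r$.

**Lemma 6.** *If $\eta=\sum\eta_k$ is small enough, there are a gradient $F_2$ with Lipschitz Jacobian and a run of Algorithm 1 on $F_2$, with $K=\emptyset$ and $\theta_k=0$, such that $\|F_2(x_k)\|\to1$. The matrices $B_k$ are nonsingular and bounded. As $\eta\to0$, we have $F_2-F_1\to0$ uniformly together with its Jacobian, and $(x_0,B_0)\to(X_1,\hat B(1))$.*

*Proof.* The run visits the stations in cyclic order. A visit to station $i$ consists of $N_i$ small steps and one departing jump. For a small step, let $\Delta_k=\gamma+Y_i^TJ_id>0$, where $d$ is the corresponding null direction of the cycle. Prescribe

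$$\alpha_k=\sqrt{\tau_{max}}\,\eta_k/\Delta_k\ \text{ for small steps},\qquad \alpha_k=\eta_k\ \text{ for jumps}.\tag{12}$$

Let $\bar\eta_j$ be the sum of the tolerances during visit $j$. For a large constant $M$ depending only on the cycle, put

$$\delta_j=M\sum_l2^{-|j-l|}\bar\eta_l,\qquad r_j=1+\sum_{l\ge j}\delta_l.$$

Then $\delta_j\ge M\bar\eta_j$, $\frac12\le\delta_{j+1}/\delta_j\le2$, and $\sum\delta_j\le3M\eta$.

Visit $j$ will begin at a point $z_j$ with $\|F_1(z_j)\|=r_j$. During that visit we use the map $F_1(x)+E_j(x-z_j)$, with $E_j$ symmetric. At stations $i=1$ and $i=m$, prescribe $z_j=X_i(r_j)$. The other points and the matrices $E_j$ are determined one lap at a time.

At each departure, with current point $x$, residual $Y$ and matrix $B$, require

$$B(z_{j+1}-x)=-\alpha_kY.\tag{13}$$

At station $m$, require the stronger equation $B=U(\bar B,z_{j+1}-x,-\alpha_kY)$.

These equations are smooth in the unknowns, the levels, the step lengths and the lap's initial matrix. This includes zero step lengths, since secant slopes are averages of the Jacobian. When all levels equal $r$, the step lengths vanish and the initial matrix is $\hat B(r)$, Lemma 5(a) gives a solution with $E_j=0$. By regularity, the derivative in the unknowns is surjective.

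The implicit function theorem therefore gives a solution with $E_j=O(\delta_j)$, provided that the lap begins within $O(\delta_j)$ of $\hat B(r_j)$. We start the first lap exactly there. The displacement during a visit is at most a fixed multiple of $\bar\eta_j$, and we choose $M\ge20$ so that it is at most $\delta_j/20$.

The next lap begins with the matrix $U(\bar B,s,y)$, where $s,y$ belong to the last jump. Since the arrival points at stations $m$ and $1$ are prescribed, this matrix satisfies the required estimate with a constant independent of earlier laps. So the construction continues indefinitely, with uniform constants.

The balls of radius $\delta_j/10$ about the $z_j$ are disjoint, because $\|F_1\|$ is 2-Lipschitz and $|r_j-r_l|\ge\frac12\max(\delta_j,\delta_l)$ for $j\ne l$. Choose a smooth cutoff $\chi$ that equals $1$ on the ball of radius $1/20$ and is supported in the ball of radius $1/10$. Define

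$$F_2(x)=F_1(x)+\nabla\sum_j\tfrac12\chi\Big(\frac{x-z_j}{\delta_j}\Big)(x-z_j)^TE_j(x-z_j).$$

The summands have disjoint supports, Hessians of order $\delta_j$, and uniformly bounded third derivatives. Hence $F_2'$ is Lipschitz and $F_2-F_1=O(\eta)$ in $C^1$. The constructed matrices are Broyden's updates for $F_2$.

These matrices are nonsingular at small steps, by continuity. For jumps, consider the last null step of the cycle at station $i$, with matrix $B$ and direction $d$. The singular matrix $B_i'$ agrees with $B$ on $d^\perp$. Its range is therefore $B(d^\perp)$, which does not contain $Y_i=-Bd$. Consequently, a nearby matrix satisfying (13) with $\alpha_k>0$ is nonsingular, and its quasi-Newton direction is $(z_{j+1}-x)/\alpha_k$.

It remains to check the line search. For a small step, put

$$\psi_k(\alpha)=\|F_2(x_k+\alpha d_k)\|-(1-\gamma\alpha)\|F_2(x_k)\|.$$

Lemma 5(b) and convexity of the norm give $\psi_k(\alpha)\ge c_1\alpha$ on $[0,1]$, for a fixed $c_1>0$. Thus every $\alpha>\eta_k/c_1$ is rejected. For $\alpha=O(\eta_k)$, we have $\psi_k(\alpha)=\alpha(\Delta_k+o(1))$ uniformly as $\eta\to0$. By (12), $\alpha_k$ is accepted and every $\alpha\in[\alpha_k/\tau_{max},1]$ is rejected.

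Before a jump, the residual norm is at least $r_j-\delta_j/10$. After it, the norm is $r_j-\delta_j$. The decrease demanded by (2) is at most $2\eta_k\le\delta_j/10$, so the jump is accepted. Every $\alpha\ge\alpha_k/\tau_{max}$ is rejected, by Lemma 5(c), continuity and coercivity.

Every sufficiently small positive number is a product of factors in $[\tau_{min},\tau_{max}]$. The trial values preceding $\alpha_k$ are then at least $\alpha_k/\tau_{max}$. Hence Step 2 can produce (12). □

**Theorem 2.** *Assume that $n\ge4$ and $q_*<q<1$. Let $\gamma$, $\tau_{min}$, $\tau_{max}$ and $\{\eta_k\}$ be any parameters of Algorithm 1, and let $K$ be any finite set containing $0$. Then there is a function $f\in C^2(\mathbb R^n)$ with Lipschitz Hessian and*

$$(1-q)I\preceq\nabla^2f(x)\preceq(1+q)I\quad\text{for all }x,$$

*and there is a run on $F=\nabla f$, with $\theta_k=0$ and with bounded nonsingular matrices $B_k$, such that*

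$$\lim_{k\to\infty}\|F(x_k)\|>0.$$

*If $\eta_k=\eta_0\tau^k$ with $\tau\in[\tau_{min},\tau_{max}]$, the run can be chosen to backtrack always by the factor $\tau$.*

*Proof.* It suffices to treat $n=4$, since we can append the equations $x_i=0$ and start those variables at zero. Replacing $F(x)$ by $\Lambda F(x/\Lambda)$ preserves the Hessian bounds and multiplies the tolerances by $\Lambda$. So we may assume that $\sum\eta_k$ is as small as needed.

We prepend to the run of Lemma 6 a fixed number of unit steps starting from a true Jacobian. Lemma 6 is then applied to the correspondingly shifted tolerances. Suppose first that $K=\{0\}$.

*A path of matrices.* The matrix $\hat B=\hat B(1)$ has positive determinant. By its secant equation, there is a unit vector $u$ such that $g=\hat Bu$ satisfies $\|g-u\|<q$. The path

$$\big(I+t(u-g)g^T/\|g\|^2\big)\hat B,\qquad 0\le t\le1,$$

ends at a matrix fixing $u$, and its determinant stays positive because $u^Tg>0$. The matrices of positive determinant that fix $u$ form a connected set, so the path can be continued to $I$.

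By compactness, there are $q'<q$ and a basis $\mathcal V$ of unit vectors near $u$ such that $\|(B-I)v\|\le q'$ for all $v\in\mathcal V$ and all $B$ near the path.

*Steps constructed backwards.* Let $(x^0,Y^0,B^0)$ be the initial point, residual and matrix from Lemma 6. For vectors $s^j$ parallel to members of $\mathcal V$, define

$$x^j=x^{j-1}-s^j,\qquad B^j=B^{j-1}-\frac{Y^{j-1}(s^j)^T}{\|s^j\|^2},\qquad Y^j=-B^js^j.$$

A unit Broyden step leads from $(x^j,Y^j,B^j)$ to $(x^{j-1},Y^{j-1},B^{j-1})$. Write $s^j=\lambda_jv_j$ with $v_j\in\mathcal V$. Take $|\lambda_1|$ large, so that $B^1$ is close to $B^0$. For $j\ge2$,

$$B^j=B^{j-1}(I+t_jv_{j-1}v_j^T),\qquad t_j=\lambda_{j-1}/\lambda_j.$$

Choose a closed word in $\mathcal V$ in which every ordered pair occurs twice as consecutive letters. The product of the corresponding factors has a surjective derivative at $t=0$, even if any one $t_j$ is frozen. Thus every matrix sufficiently close to $I$ is such a product with all $t_j$ nonzero and below any prescribed bound in absolute value.

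Subdividing the path, we reach $B^{k_0}=I$ after a number $k_0$ of steps that is the same for all $B^0$ sufficiently near $\hat B$. The ratios $\|x^j\|/\|x^{j-1}\|$ and $\|Y^j\|/\|Y^{j-1}\|$ can be made as large as required in advance. In particular, all these unit steps satisfy (2).

*Interpolation.* For a fixed $q''\in(q',q)$, we have $\|Y^j-x^j\|\le q''\|x^j\|$. Choose symmetric matrices $M_j$ with $\|M_j\|\le q''$ and $M_jx^j=Y^j-x^j$.

Near the sphere of radius $\|x^j\|$, prescribe $f(x)-\frac12\|x\|^2=\frac12x^TM_jx$. At the outermost point, use instead the linear function $-(x^{k_0-1})^Tx$. It gives the correct residual and Jacobian $I$. Inside a large ball, retain a potential for $F_2$.

Join these functions by (11). The annuli are as wide as we wish, so (3) holds, and the Hessian remains Lipschitz. Trial points of the old run that lie outside the large ball are still rejected, because their residuals are large. This proves the result for $K=\{0\}$.

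*Other restart sets.* If $k_1=\max K>0$, let the run just constructed begin at iteration $k_1$. Precede it by collinear unit steps $s_k=\lambda_ku$ with $\lambda_0\gg\dots\gg\lambda_{k_1-1}\gg\|x_{k_1}\|$. For $k<k_1$, put $b_k=1$ if $k\in K$, and $b_k=b_{k-1}\lambda_{k-1}/(\lambda_{k-1}+\lambda_k)$ otherwise.

The data $F(x_k)=-b_ks_k$ and $B_k=I+(b_k-1)uu^T$ obey Algorithm 1, and every $b_k$ is close to $1$. Interpolate as before, using the linear function $-x_{k+1}^Tx$ at restart points.

*A constant factor.* Suppose that $\eta_k=\eta_0\tau^k$. Choose the scaling so that no $\eta_k/\Delta_k$ is a power of $\tau$. This is possible because $\Delta_k$ takes finitely many values. In (12), use instead the largest power of $\tau$ below $\eta_k/\Delta_k$ for small steps, and below $\eta_k$ for jumps.

The ratios $\alpha_k\Delta_k/\eta_k$ then take finitely many values in $(\tau,1)$, which are unchanged by further scaling by powers of $\tau$. The proof of Lemma 6 shows that $\alpha_k$ is accepted and every trial value $\alpha\ge\alpha_k/\tau$ is rejected. □

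## 5 Conclusions

For Broyden's method with the test (2), the restart hypothesis of [1] can be removed when $q<q_*$. When $q>q_*$ and $n\ge4$, it cannot be weakened from infinitely many restarts to finitely many. The threshold is the same for general systems satisfying (3) and for gradients of strongly convex functions with Lipschitz Hessians. It does not depend on the tolerances or on the backtracking interval.

The endpoint $q=q_*$ and the thresholds in dimensions two and three are not settled here. For general tolerances, the example uses the freedom in choosing backtracking factors that [1] allows. A constant factor is obtained only for the geometric tolerances in Theorem 2, which include halving with $\eta_k=2^{-k}$.

The failing runs are finely tuned, and we do not claim that they persist under perturbation. Their matrices are bounded but have unbounded inverses. Whether a safeguard on $\det B_{k+1}/\det B_k$ raises the threshold is a further open question.
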